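# Quadratically faster estimation of weak noise in many-qubit dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local Lindbladian on $n$ qubits can be learned to precision $\epsilon$ from $O(\epsilon^{-2}\log n)$ samples. This is optimal when the noise is as strong as the Hamiltonian, but in a good device the noise is weaker by a factor $\gamma\ll1$. We show that on a $D$-dimensional lattice all noise parameters can be learned from $O(\gamma\log^D(2/\gamma)\,\epsilon^{-2}\log n)$ samples, although the Hamiltonian is unknown and cannot be switched off. At fixed relative precision, the cost falls from $\gamma^{-2}$ to $\gamma^{-1}$ up to logarithms. The protocol uses product states, uninterrupted evolution for one constant time, and two rounds of experiments. Single-qubit measurements suffice for a class of models that includes all single-qubit noise and all local Pauli noise. Two-qubit measurements suffice for the remaining models. We prove that the sample complexity is optimal up to the factor $\log^D(2/\gamma)$ and that non-adaptive product measurements cannot achieve it. We also characterize the noise models for which entanglement is needed.

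## I. Introduction

A quantum processor is useful only when its decay rates lie far below its coherent couplings. Diagnosing and mitigating its errors requires estimates of these rates with an error that is small compared with the rates themselves. The estimates must be obtained while a much larger, imperfectly known Hamiltonian acts on the qubits.

Stilck França, Markovich, Dobrovitski, Werner and Borregaard [1] showed that product states and single-qubit measurements suffice to characterize such a device. Their main theorem concerns a finite-range Hamiltonian with single-qubit noise on a lattice. It recovers every parameter to precision $\epsilon$ from $O(\epsilon^{-2}\,\mathrm{polylog}(n,\epsilon^{-1}))$ samples, at evolution times no shorter than $1/\mathrm{polylog}(\epsilon^{-1})$. Later work, partly building on the Hamiltonian algorithm of Ref. [2], covers general local noise and unknown structure [3–6]. At bounded degree, the best bound we know of is $O(\epsilon^{-2}\log n)$ samples at a constant evolution time, due to Lewis, Tang and Wright [3]. Arad et al. [4] proved a lower bound of $\Omega(\epsilon^{-2})$.

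These results measure the Hamiltonian and the noise on one common scale, and the lower bound uses noise of order one. If the noise has strength $\gamma\ll1$, resolving it at all requires $\epsilon<\gamma$, and so costs about $\gamma^{-2}$ samples. Yet a quantum jump occurs on a given qubit about once in every $\gamma^{-1}$ runs. The jumps are hidden by the projection noise that the Hamiltonian produces.

In this article we remove this loss. We give a protocol with sample complexity $O(\gamma\log^D(2/\gamma)\,\epsilon^{-2}\log n)$ at a single constant evolution time. As in Ref. [1], the interaction graph is known. In this setting our bound is never worse than those above, and it is better by a factor of nearly $1/\gamma$ for weak noise. We also prove three lower bounds:

- Every protocol without control during the evolution needs $\Omega(\gamma\epsilon^{-2}\log n)$ samples.
- Non-adaptive protocols with product states and measurements, such as those of Refs. [1, 3, 4], need $\Omega(\epsilon^{-2}/\log(2/\gamma))$ samples, whatever their post-processing.
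- For one precisely described type of correlated noise, product states and measurements need $\Omega(\epsilon^{-2})$ samples even with adaptivity.

Several ingredients come from earlier work. Suppressing projection noise and counting rare jumps is an established idea in noise metrology [7–9], typically with a known Hamiltonian or with fast control. Two-stage adaptivity gives a similar quadratic gain in the tomography of a nearly pure qubit [10, 11]. Testing one qubit against its conditional state after measuring the others is the basis of the state certification method of Ref. [12]. Our fixed-point reconstruction follows Refs. [2, 3, 6]. Related problems are testing for dissipation without estimating its coefficients [13, 14], and learning with ancillas and interleaved error correction [15]. Our contribution is to reach the counting limit for all noise coefficients at once, under an unknown entangling Hamiltonian and without control, and to determine which resources this requires.

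## II. Results

We make two assumptions about the device.

1. The qubits are the vertices of a known graph of degree at most $\Delta=O(1)$, and they evolve under a time-independent Lindbladian
$$
\mathcal L(\rho)=-i\sum_{P\in\mathcal P}a_P[P,\rho]+\sum_{(P,Q)\in\mathcal A}\Gamma_{PQ}\Big(P\rho Q-\tfrac12\{QP,\rho\}\Big),\tag{1}
$$
with $a$ real and $\Gamma$ positive semidefinite.
2. The unknown coefficients satisfy
$$
|a_P|\le1,\qquad|\Gamma_{PQ}|\le\gamma\le1.\tag{2}
$$

Here $\mathcal P$ is the set of non-identity Pauli strings whose support is a clique of the graph. The *noise model* $\mathcal A\subset\mathcal P\times\mathcal P$ is a known symmetric set of pairs for which $\operatorname{supp}P\cup\operatorname{supp}Q$ is a clique. We take it to contain all pairs $(P,P)$ and all pairs of Pauli matrices on one qubit.

Let $V(\ell)$ be the largest number of qubits in a ball of radius $\ell$. A finite-range model on a $D$-dimensional lattice has the form (1) once all sites within the interaction range are joined, and then $V(\ell)=O(\ell^D)$.

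We call $\mathcal A$ *overlapping* if $\operatorname{supp}P\cap\operatorname{supp}Q\neq\emptyset$ for all $(P,Q)\in\mathcal A$. This includes the arbitrary single-qubit noise of Ref. [1], all local Pauli noise, and jump operators such as $\sigma_i^+\sigma_j^-$. It excludes collective jump operators such as $\sigma_i^-+\sigma_j^-$.

A *sample* is one run of the device: a preparation, an uninterrupted evolution and a measurement. Only classical information passes between runs. A run is a *product experiment* if its input is a product state and each qubit is measured separately, in a basis that may depend on earlier outcomes of that run.

The protocol has three stages.

**Classical pre-processing**

1. List a set of local *probes*. Each specifies an input and an outcome that is impossible at time zero.
2. Group the probes into settings that can be measured simultaneously.

**Quantum processing**

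1. In a first round, obtain an estimate $\hat a$ of the Hamiltonian from ordinary Pauli experiments.
2. Use $\hat a$ to adjust each probe so that its outcome stays *dark*, that is, almost impossible, after noiseless evolution for a time $\tau$.
3. In a second round, count how often the dark outcomes occur.

**Classical post-processing**

1. Form linear combinations of the counts that isolate each $\Gamma_{PQ}$ to first order in $\tau$.
2. Remove the higher orders by a fixed-point iteration.

### A. Choosing the initial states and outcomes

A probe $\nu$ has a *target* $T$, which is a single qubit. If $\mathcal A$ is not overlapping, we also allow edges as targets. Let $\Lambda$ be the set of qubits within distance one of $T$. The probe specifies the following data, and we use all possible choices.

- A product state $\psi_T$. Each factor has one of the nine Bloch vectors $\pm\vec e_\alpha$ and $(\vec e_\alpha+\vec e_\beta)/\sqrt2$ with $\alpha\ne\beta$.
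- A unit vector $\xi\perp\psi_T$. For $T=\{i\}$ it is $\psi_i^\perp$. For $T=\{i,j\}$ it is $(\psi_i^\perp\otimes\psi_j+\zeta\,\psi_i\otimes\psi_j^\perp)/\sqrt2$ with $\zeta^4=1$.
- For each $j\in\Lambda\setminus T$, an input $\psi_j$ and an outcome $\phi_j$, which are Pauli eigenstates that are not orthogonal.

Suppose that $\Lambda$ starts in $\psi=\bigotimes_j\psi_j$. The outcome $|\xi,\phi\rangle$ then appears at the initial rate
$$
R_\nu(\Gamma)=\sum_{P,Q\text{ on }\Lambda}\Gamma_{PQ}\,\langle\xi,\phi|P|\psi\rangle\langle\psi|Q|\xi,\phi\rangle.\tag{3}
$$
Indeed, the commutators and anticommutators in Eq. (1) drop out because $\xi\perp\psi_T$. For the same reason a pair $(P,Q)$ contributes only if both strings act on $T$, and then both are supported in $\Lambda$. Appendix A shows that these rates determine $\Gamma$ stably.

### B. Keeping the outcomes dark

At a constant time, the Hamiltonian can entangle the target with its surroundings, so that no outcome on the target alone is dark. We therefore measure the surroundings too. Let $B$ be the set of qubits within distance $\ell\ge1$ of $T$, and prepare $B\setminus\Lambda$ in $|+\rangle$. The qubits of $\Lambda\setminus T$ are measured in bases containing the $\phi_j$. We consider three readouts, each of which assigns a score to a run.

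*Feed-forward readout.* Measure $B\setminus\Lambda$ in the $Z$ basis, with outcome $y$. Then measure $T$ in a basis containing the direction of
$$
|v_y\rangle=|\xi\rangle-\overline{r_y}\,|\psi_T\rangle.\tag{4}
$$
The number $r_y$ is computed from $\hat a$ in Appendix C. It approximates the ratio of the amplitudes of $\xi$ and $\psi_T$ in the conditional state of the target. The score is $\|v_y\|^2$ if the outcomes are $\phi$ and $v_y$, and zero otherwise.

*Static readout.* Proceed in the same way, but measure $B\setminus\Lambda$ in the $X$ basis and give a nonzero score only when $y=(+,\dots,+)$. Only one vector $v_y$ is needed, so all bases are fixed before the run.

*Echo readout.* Apply $e^{i\tau\hat H}$ with $\hat H=\sum_P\hat a_PP$, and score one for the outcome $|\xi,\phi\rangle$. Here $\ell=1$. This is an entangled measurement, which we include because it matches our lower bound exactly.

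With $\ell=O(\log(2/\gamma))$, the score has mean and variance of order $\gamma$. An error in $\hat a$ has little effect on it, because a nonnegative smooth function has a small derivative wherever its value is small.

## III. Examples

Two solvable cases show the mechanism. First take one qubit with $H=\omega X/2$ and $\Gamma=qI$. Prepare $|0\rangle$, and test for the state orthogonal to $e^{-i\hat\omega\tau X/2}|0\rangle$. This outcome has probability
$$
\tfrac12(1-e^{-4q\tau})+e^{-4q\tau}\sin^2\big((\omega-\hat\omega)\tau/2\big).
$$
After $N$ calibration runs, $|\omega-\hat\omega|=O(N^{-1/2})$, so the second term is $O(1/N)$. A further $N$ runs determine $q$ to within $O(\sqrt{q/N}+1/N)$.

Next take two noiseless qubits with $H=JZ_1Z_2$, starting in $|++\rangle$. The first qubit alone has eigenvalues $\cos^2J\tau$ and $\sin^2J\tau$, so it has no dark outcome. If $Z_2$ is measured with result $y=\pm1$, however, the first qubit is left in the pure state $\cos J\tau\,|+\rangle-iy\sin J\tau\,|-\rangle$. Equation (4) with $r_y=-iy\tan J\tau$ is then exactly dark. Lemma C.1 extends this construction to all local Hamiltonians.

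## IV. Conclusion and Discussion

Weak noise can be learned at the rate at which its jumps occur, even under an unknown interacting Hamiltonian. Compared with Ref. [1], the additional experimental requirements are a second round of runs and single-qubit states and bases beyond the Pauli ones. Feed-forward within a run can be omitted at a polylogarithmic cost. Two-qubit measurements are used only for noise models in which product experiments provably give no gain.

The improvement concerns the noise coefficients. For the Hamiltonian coefficients, the usual rate cannot be improved without control [16]. We assume ideal preparation and measurement, as in Ref. [1], and we have not optimized the constants. We leave open the extension to algebraically decaying interactions and unknown graphs, and whether the factor $\log^D(2/\gamma)$ is necessary for product experiments.

## V. Methods

We now state the guarantees formally. For arrays of coefficients, $\|\cdot\|_\infty$ is the largest modulus of an entry. Throughout, $0<\delta\le1/4$.

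### A. Noise estimation

**Theorem 1.** *Let $\mathcal L$ satisfy Eqs. (1) and (2) on a graph with $V(\ell)=O(\ell^D)$, and let $0<\epsilon\le\gamma$. Two rounds of experiments with product inputs give estimates such that, with probability at least $1-\delta$,*
$$
\|\hat\Gamma-\Gamma\|_\infty\le\epsilon,\qquad\|\hat a-a\|_\infty\le\epsilon/\sqrt\gamma.\tag{5}
$$
*The number of samples is $O\big(L\,\gamma\,\epsilon^{-2}\log(n/\delta)\big)$, with $L$ as follows.*

| Readout | $L$ | Shortest evolution time |
|---|---|---|
| Feed-forward | $\log^D(2/\gamma)$ | $\Theta(1)$ |
| Static | $\log^{3D}(2/\gamma)$ | $\Omega(\log^{-2D}(2/\gamma))$ |
| Echo | $1$ | $\Theta(1)$ |

*If $\mathcal A$ is overlapping, the first two readouts use only single-qubit measurements. Otherwise they also use measurements on adjacent pairs. With feed-forward, all runs have the same duration, and the bases and estimates are computed from the average scores in time $n\,\mathrm{poly}(\epsilon^{-1})$.*

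All evolution times are $O(1)$, so the sample bounds also bound the total evolution time. The proof is in Appendices A–D.

### B. Generalizations of Theorem 1

The lattice geometry and prior knowledge of $\gamma$ can each be relaxed.

**Theorem 2.** *(i) On every graph of bounded degree, the echo row of Theorem 1 holds unchanged. For every fixed $\kappa>0$, the feed-forward readout achieves Eq. (5) with $O(\gamma^{1-\kappa}\epsilon^{-2}\log(n/\delta))$ samples at a constant evolution time.*

*(ii) Let $V(\ell)=O(\ell^D)$ and let $N\ge\log(n/\delta)$ be an integer. Without knowledge of $\gamma$, the feed-forward readout uses $O(N\log^DN)$ samples and achieves, with probability at least $1-\delta$,*
$$
\|\hat\Gamma-\Gamma\|_\infty=O\left(\sqrt{\frac{\|\Gamma\|_\infty\log(n/\delta)}N}+\frac{\log(n/\delta)}N\right).
$$

### C. Optimality

**Theorem 3.** *Fix the graph and the noise model, and let $\epsilon\le\gamma/10$. Suppose that a protocol uses at most $S$ samples and, for every $\mathcal L$ satisfying Eqs. (1) and (2), achieves $\|\hat\Gamma-\Gamma\|_\infty\le\epsilon$ with probability at least $1-\delta$. Its evolution times may be arbitrary.*

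*(a) $S=\Omega(\gamma\epsilon^{-2}\log(n/\delta))$, even with adaptivity, ancillas and arbitrary inputs and measurements.*

*(b) If the runs are product experiments chosen independently of the outcomes of other runs, then $S=\Omega(\epsilon^{-2}/\log(2/\gamma))$.*

*(c) If $\mathcal A$ is not overlapping and the runs are product experiments, then $S=\Omega(\epsilon^{-2})$, even with adaptivity.*

The proof is in Appendix E. For $\epsilon\le\gamma/10$, the sample complexity with unrestricted measurements is therefore $\Theta(\gamma\epsilon^{-2}\log(n/\delta))$. On a lattice, product experiments attain it up to powers of $\log(2/\gamma)$ if and only if the noise model is overlapping.

### D. Parallelizing the measurements

Probes with disjoint regions $B$ can be run simultaneously. Two regions intersect only if their targets are within distance $2\ell$, and each qubit belongs to the targets of $O(1)$ probes. A greedy coloring therefore divides the $O(n)$ probes into $O(V(2\ell))$ settings.

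In each setting, unused qubits are prepared in $|+\rangle$. We write $\Psi_\nu$ for the global product input of the setting that contains $\nu$. The measurements for other probes act outside $B$, so they do not affect the distribution of the score of $\nu$.

## Appendix A: Selecting probes to isolate the noise parameters

In the appendices, $C$ and $c$ are positive constants that depend only on $\Delta$ and may change from line to line. We may assume $\Delta\ge1$. Every clique has at most $k=\Delta+1$ qubits. We identify a pure state with its projector where convenient.

**Lemma A.1.** *For each $(P,Q)\in\mathcal A$ there are numbers $\beta_\nu^{PQ}$, with $\sum_\nu|\beta_\nu^{PQ}|\le C$, such that*
$$
\Gamma'_{PQ}=\sum_\nu\beta^{PQ}_\nu R_\nu(\Gamma')\qquad\text{for all }\Gamma'\in\mathbb C^{\mathcal A}.
$$
*Only targets inside $\operatorname{supp}P\cup\operatorname{supp}Q$ occur. If the two supports intersect, only single-qubit targets occur.*

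*Proof.* Extend $\Gamma'$ by zero. Equation (3) pairs it entrywise with the matrix $uu^\dagger$, where $u_P=\langle\xi,\phi|P|\psi\rangle$. The vector $u$ is a tensor product of one factor for $T$ and one vector in $\mathbb C^4$ for each other qubit of $\Lambda$. We find the span of the matrices $uu^\dagger$ factor by factor.

*A qubit outside the target.* The factor has entries $\operatorname{tr}[\phi\,\sigma\psi\,\sigma']$, with $\sigma,\sigma'\in\{I,X,Y,Z\}$. This is an invertible linear function of $\phi\otimes\psi$, because the maps $\rho\mapsto\sigma\rho\sigma'$ form a basis of the single-qubit superoperators. Products of Pauli eigenprojectors span all operators on two qubits. Orthogonal pairs are redundant, since $\psi^\perp=\phi_++\phi_--\psi$ for the eigenprojectors $\phi_\pm$ of another axis. So these factors span all $4\times4$ matrices.

*A single-qubit target.* The identity component of the factor $u_i$ vanishes. If $\psi_i$ has Bloch vector $\vec s$, the remaining block is
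$$
(u_iu_i^\dagger)_{\alpha\beta}=\delta_{\alpha\beta}-s_\alpha s_\beta-i\sum_l\varepsilon_{\alpha\beta l}s_l.
$$
Sums and differences for $\vec s=\pm\vec e_\alpha$ span the diagonal and the antisymmetric matrices. The other three states supply the symmetric off-diagonal matrices. Hence the probes with target $i$ determine every entry for which both strings act on $i$.

*An edge target.* If the supports are disjoint, choose $i\in\operatorname{supp}P$ and $j\in\operatorname{supp}Q$, which are adjacent. Put $t_i=(1,\vec s_i)$, $t_j=(1,\vec s_j)$ and $t_0=(1,\vec0)$. The target factor of $u$ is $(u_i\otimes t_j+\bar\zeta\,t_i\otimes u_j)/\sqrt2$. Summing its outer products with weights $\bar\zeta/2$ gives
$$
u_it_i^\dagger\otimes t_ju_j^\dagger.
$$
This differs from $u_it_0^\dagger\otimes t_0u_j^\dagger$ only in entries for which both strings act on $i$ or both act on $j$. Those entries are already determined. The vectors $u_i$ span $\mathbb C^3$, as do the $u_j$, so the entry $(P,Q)$ is determined too.

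All these linear systems are fixed and of bounded size, which bounds the coefficients. ∎

## Appendix B: Dependence of local expectation values on the generator

The tools in this appendix are standard [2, 3, 6]. We prove them in the form we need.

For a complex array $x=(b,\Gamma')$, let $\mathcal L_x$ be given by Eq. (1), and define its dual by $\operatorname{tr}[O\mathcal L_x(\rho)]=\operatorname{tr}[\mathcal L_x^*(O)\rho]$. Let $g\le C$ bound the number of terms acting on one qubit, and put $\varrho=1/(4gk)$. For $0<\mu\le1$ define
$$
\|O\|_{[\mu]}=\inf\Big\{\sum_Xe^{\mu|X|}\|O_X\|:\ O=\sum_XO_X,\ O_X\text{ supported on }X\Big\}.
$$
This norm is submultiplicative.

**Lemma B.1.** *Let $f(x)=\operatorname{tr}[Oe^{\mathcal L_x}(\Psi)]$ for a state $\Psi$. Then $|f(x)|\le\|O\|_{[\mu]}$ for $\|x\|_\infty\le\varrho\mu$. For $\|x\|_\infty\le\varrho\mu/2$ and directions with $\|u\|_\infty,\|u'\|_\infty\le1$,*
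$$
|\partial_uf(x)|\le C\mu^{-1}\|O\|_{[\mu]},\qquad|\partial_u\partial_{u'}f(x)|\le C\mu^{-2}\|O\|_{[\mu]}.
$$
*If $O$ acts on at most $2k$ qubits and $\|x\|_\infty\le c$, then $\|e^{\mathcal L_x^*}(O)-O\|_{[1]}\le C\|x\|_\infty\|O\|$.*

*Proof.* Each term of $\mathcal L_x^*$ has norm at most $2\|x\|_\infty$ and annihilates operators supported away from it. Let $O$ act on $w$ qubits. Then $(\mathcal L_x^*)^m(O)$ is a sum of at most $g^m\prod_{j=0}^{m-1}(w+jk)$ operators. Each acts on at most $w+mk$ qubits and has norm at most $(2\|x\|_\infty)^m\|O\|$. For $\|x\|_\infty\le\varrho\mu$, the binomial series gives
$$
\|e^{\mathcal L_x^*}(O)\|\le(1-2gk\|x\|_\infty)^{-w/k}\|O\|\le e^{\mu w}\|O\|.
$$
The first claim follows by linearity, and the derivative bounds follow from Cauchy's estimates. For the last claim, sum the same series from $m=1$ with the extra weight $e^{w+mk}$. ∎

**Lemma B.2.** *Let $G$ be a holomorphic map with $\|\partial_uG(z)-u\|_\infty\le\frac12\|u\|_\infty$ for all $u$ and all $\|z\|_\infty\le1$. Let $\Pi$ project each coordinate onto the unit disc. For any array $\hat G$, the map $z\mapsto\Pi(z+\hat G-G(z))$ is a $\frac12$-contraction. Its fixed point $\hat z$ satisfies*
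$$
\|\hat z-z\|_\infty\le2\|\hat G-G(z)\|_\infty\qquad\text{whenever }\|z\|_\infty\le1.
$$

*Proof.* The map $z\mapsto z-G(z)$ is $\frac12$-Lipschitz and $\Pi$ is $1$-Lipschitz. Since $\Pi z=z$, we get $\|\hat z-z\|_\infty\le\frac12\|\hat z-z\|_\infty+\|\hat G-G(z)\|_\infty$. ∎

**Lemma B.3 (First round).** *Let $0<\tau_1\le c$ and $0<\eta\le1$. From $O(\tau_1^{-2}\eta^{-2}\log(n/\delta))$ Pauli product experiments of duration $\tau_1$, one obtains a real $\hat a$ with $\|\hat a\|_\infty\le1$ such that $\|\hat a-a\|_\infty\le\eta$ with probability at least $1-\delta/2$.*

*Proof.* For each qubit $i$, prepare every product of Pauli eigenstates on the ball of radius three around $i$, and measure every Pauli string $O$ on the ball of radius two. These $O(n)$ experiments fit into $O(1)$ settings. Each gives a function $f(x)-f(0)$ as in Lemma B.1.

The linear parts of these functions determine $\mathcal L_x^*(O)$ for all $O$ on the smaller ball. By Eq. (3) and Lemma A.1, they determine all noise coefficients of terms acting on $i$. Subtracting these terms from $\mathcal L_x^*(\sigma)$, for Pauli matrices $\sigma$ on $i$, determines every $b_P$ with $i\in\operatorname{supp}P$. There are boundedly many local configurations. So each coordinate of $x$ is a combination of the linear parts with total weight at most $C$.

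Let $G(z)$ consist of the same combinations of $\tau_1^{-1}(f(\tau_1z)-f(0))$. Lemma B.1 gives $\|\partial_uG-u\|_\infty\le C\tau_1\|u\|_\infty$. By Hoeffding's inequality and a union bound, the stated number of samples estimates $G(a,\Gamma)$ to within $\eta/2$. Apply Lemma B.2 and take the real parts of the Hamiltonian coordinates. ∎

## Appendix C: Conditional states and dark outcomes

Fix a target $T$, a vector $\xi\perp\psi_T$ of unit length, and a pure product state $\Psi=\bigotimes_j\psi_j$ of all qubits. Call a product state $\varphi=\bigotimes_{j\notin T}\varphi_j$ *admissible* if $|\langle\varphi_j|\psi_j\rangle|^2\ge1/2$ for every $j\notin T$. For complex $b$ put
$$
U_b=e^{-i\sum_Pb_PP},\qquad r_\varphi(b)=\frac{\langle\xi,\varphi|U_b|\Psi\rangle}{\langle\psi_T,\varphi|U_b|\Psi\rangle}.
$$
The denominator may be exponentially small in $n$. We show that the ratio is nevertheless quasi-local, uniformly in $\varphi$. The proof uses a short-time cluster expansion, as in Ref. [17], and Dobrushin's induction [18].

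Regard $T$ as one site. Call a set of strings connected if it is connected under the relation of acting on a common site.

**Lemma C.1.** *There is a constant $K=K(\Delta)$ such that, for all admissible $\varphi$ and $\|b\|_\infty<1/K$, the denominator above is nonzero and*
$$
r_\varphi(b)=\sum_{\mathbf m\neq0}c_{\mathbf m}(\varphi)\,b^{\mathbf m},\qquad\sum_{|\mathbf m|=m}\sup_\varphi|c_{\mathbf m}(\varphi)|\le K^m.
$$
*The coefficient $c_{\mathbf m}$ vanishes unless the strings in the multi-index $\mathbf m$ form a connected set that meets $T$. It depends on $\psi_j$ and $\varphi_j$ only for sites $j$ on which these strings act.*

*Proof.* For $|z|\le1$, put $\langle\Phi|=(\langle\psi_T|+z\langle\xi|)\otimes\langle\varphi|$ and $\langle O\rangle_z=\langle\Phi|O|\Psi\rangle/\langle\Phi|\Psi\rangle$. This functional factorizes over operators on disjoint sets of sites. If $O$ acts on $s$ sites, then $|\langle O\rangle_z|\le2^{s/2}\|O\|$. We first show that $\langle U_b\rangle_z\ne0$ for $\|b\|_\infty\le\varrho_0$, where $\varrho_0$ is a small constant.

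For $A\subset\mathcal P$, let $w(A)$ be the part of the Taylor series of $\langle U_b\rangle_z$ whose monomials contain exactly the variables in $A$. Then $w$ factorizes over the connected components of $A$, and
$$
|w(A)|\le\big(2^{k/2}(e^{\varrho_0}-1)\big)^{|A|}.
$$
For a set of sites $Y$, let $Z(Y)$ be the sum of $w(A)$ over all $A$ supported in $Y$, so that $Z(\emptyset)=1$. We claim that
$$
|Z(Y)|\ge\tfrac12|Z(Y\setminus j)|>0\qquad\text{for }j\in Y.
$$
Separating the component that acts on $j$ gives
$$
Z(Y)=Z(Y\setminus j)+\sum_{\substack{A\text{ connected}\\ j\in\operatorname{supp}A\subset Y}}w(A)\,Z(Y\setminus\operatorname{supp}A).
$$
By induction on $|Y|$, we have $|Z(Y\setminus\operatorname{supp}A)|\le2^{k|A|}|Z(Y\setminus j)|$. Since the degree is bounded, at most $C^m$ connected sets of size $m$ act on $j$. The sum is therefore at most
$$
|Z(Y\setminus j)|\sum_{m\ge1}\big(C\,2^{3k/2}(e^{\varrho_0}-1)\big)^m\le\tfrac12|Z(Y\setminus j)|
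$$
for small $\varrho_0$. This proves the claim. Taking $Y$ to be all sites gives $\langle U_b\rangle_z\ne0$.

The case $z=0$ shows that $r_\varphi$ is holomorphic on the polydisc of radius $\varrho_0$. The general case shows that $1+zr_\varphi(b)\ne0$ for all $|z|\le1$, so $|r_\varphi(b)|<1$. Cauchy's estimates give $|c_{\mathbf m}|\le\varrho_0^{-|\mathbf m|}$. The constant term vanishes because $\xi\perp\psi_T$.

To compute $c_{\mathbf m}$, set all variables outside $\mathbf m$ to zero. Then $U_b$ factorizes into the component attached to $T$ and the rest. The rest, including all untouched sites, cancels in the ratio. This proves both locality claims. At most $C^m$ multi-indices of degree $m$ remain, so we may take $K=C/\varrho_0$. ∎

Let $r^{(\ell)}_\varphi$ be the part of the series of degree at most $\ell$. It depends only on the qubits of $B$. For $\|b\|_\infty\le\tau\le1/(2K)$,
$$
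|r^{(\ell)}_\varphi(b)|\le2K\tau\le1,\qquad|r_\varphi(b)-r_\varphi^{(\ell)}(b)|^2\le\lambda:=4(K\tau)^{2\ell+2}.\tag{C1}
$$
The outcomes $(\phi,y)$ used in Section II B satisfy the admissibility condition on $B\setminus T$. We complete the definition (4) by setting
$$
r_y=r^{(\ell)}_{(\phi,y)}(\tau\hat a).
$$
For the echo readout we put $\lambda=0$. Let $\mu=1/(2V(\ell))$ for the static readout, and $\mu=1$ for the other two.

Every score lies in $[0,2]$, and its mean is the expectation of a positive operator $W_\nu$. With $\hat a$ held fixed, define
$$
F_\nu(x)=\operatorname{tr}[W_\nu\,e^{\mathcal L_x}(\Psi_\nu)].
$$

**Lemma C.2.** *Let $\tau\le c$, and let $\hat a$ be real with $\|\hat a\|_\infty\le1$. For each readout there is an operator $W_\nu^0$ such that*

1. $\|W^0_\nu\|_{[\mu]}\le C$ *and* $\|W_\nu-W_\nu^0\|_{[\mu]}\le C\tau$;
2. $\operatorname{tr}[W_\nu^0\mathcal L_{(b,\Gamma')}(\Psi_\nu)]=R_\nu(\Gamma')$;
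3. $F_\nu(\tau\hat a,0)\le\lambda$.

*Proof.* Take $W_\nu^0=|\xi,\phi\rangle\langle\xi,\phi|$. For the static readout, multiply it by the projector onto $|+\cdots+\rangle$ on $B\setminus\Lambda$. Property 2 is the computation leading to Eq. (3), since the contributing strings leave $B\setminus\Lambda$ unchanged.

For the feed-forward readout, $W_\nu=M^\dagger M$ with
$$
M=\big(|\xi\rangle\langle\xi|\otimes I-|\xi\rangle\langle\psi_T|\otimes\mathsf r\big)\otimes|\phi\rangle\langle\phi|,\qquad\mathsf r=\sum_yr_y|y\rangle\langle y|.
$$
By Lemma C.1, a monomial of degree $m$ contributes to $\mathsf r$ a diagonal operator on at most $km$ qubits. Hence $\|\mathsf r\|_{[1]}\le\sum_{m\ge1}(e^kK\tau)^m\le C\tau$. Property 1 follows from submultiplicativity and $|\Lambda|\le2k$. For the static readout, it follows from Eq. (C1) and $\mu|B|\le1$. For the echo readout, $W_\nu=U_{\tau\hat a}W_\nu^0U_{\tau\hat a}^\dagger$, and it follows from the last claim of Lemma B.1.

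Property 3 is immediate for the echo. In the other two cases, choose for each qubit outside $B$ an orthonormal basis unbiased with respect to its input. Let $\varphi=(\phi,y,y')$ range over the scored outcomes $y$ and all vectors $y'$ of this product basis. Each $\varphi$ is admissible. With $b=\tau\hat a$,
$$
F_\nu(b,0)=\sum_\varphi|\langle v_y,\varphi|U_b|\Psi_\nu\rangle|^2=\sum_\varphi|r_\varphi(b)-r_\varphi^{(\ell)}(b)|^2\,|\langle\psi_T,\varphi|U_b|\Psi_\nu\rangle|^2.
$$
The vectors $|\psi_T,\varphi\rangle$ are orthonormal and $U_b$ is unitary, so this is at most $\lambda$. ∎

## Appendix D: Choice of parameters and guarantees for the protocol

Let $N\ge\log(n/\delta)$ be an integer and put $\eta=\sqrt{\log(n/\delta)/N}$. Run the first round with accuracy $\eta$, and then run each setting of the second round $N$ times. The number of samples is $O\big((\tau_1^{-2}+V(2\ell))N\big)$.

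Let $\hat F_\nu$ be the average score of the probe $\nu$. We define $\hat\Gamma$ as the fixed point in Lemma B.2 for
$$
G(\Gamma')_{PQ}=\frac1\tau\sum_\nu\beta_\nu^{PQ}F_\nu(\tau\hat a,\tau\Gamma'),\qquad\hat G_{PQ}=\frac1\tau\sum_\nu\beta_\nu^{PQ}\hat F_\nu.
$$

**Proposition D.1.** *If $\tau\le c\mu^2$, then with probability at least $1-\delta$ we have $\|\hat a-a\|_\infty\le\eta$ and*
$$
\|\hat\Gamma-\Gamma\|_\infty\le\frac C\tau\Big(\eta\sqrt{\tau\|\Gamma\|_\infty+\lambda}+\eta^2\Big).\tag{D1}
$$

*Proof.* Condition on a successful first round.

*Inversion.* Let $\|x\|_\infty\le\tau$ and $u=(b,\Gamma')$. Compare $\partial_uF_\nu(x)$ with $\partial_uF_\nu(0)$, and then replace $W_\nu$ by $W_\nu^0$. Lemmas B.1 and C.2 give
$$
|\partial_uF_\nu(x)-R_\nu(\Gamma')|\le C\tau\mu^{-2}\|u\|_\infty.\tag{D2}
$$
By Lemma A.1, the hypothesis of Lemma B.2 holds when $c$ is small. Writing $p_\nu=F_\nu(\tau\hat a,\tau\Gamma)$, we obtain
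$$
\|\hat\Gamma-\Gamma\|_\infty\le C\tau^{-1}\max_\nu|\hat F_\nu-p_\nu|.\tag{D3}
$$
Equation (D2) also bounds the derivative of $F_\nu$ by a constant. Property 3 of Lemma C.2 then gives
$$
p_\nu\le\lambda+C\tau\|\Gamma\|_\infty.\tag{D4}
$$

*Calibration error.* This step is Glaeser's inequality [19]. Put
$$
h(s)=F_\nu\big(\tau\hat a+s(a-\hat a)/\eta,\ \tau\Gamma\big).
$$
For real $s$ the argument defines a valid Lindbladian, so $0\le h(s)\le2$. Let $s_0=\varrho\mu/4$, which is at least $\tau$ for small $c$. Lemma B.1 gives $|h''|\le C\mu^{-2}$ on $[-s_0,s_0]$. Taylor's formula and $h(\pm s)\ge0$ imply
$$
|h'(0)|\le p_\nu/s+C\mu^{-2}s\qquad(0<s\le s_0).
$$
Take $s=s_0\sqrt{p_\nu/2}$, or let $s\to0$ if $p_\nu=0$. This gives $|h'(0)|\le C\sqrt{p_\nu}/\mu$. The true mean score is $\bar p_\nu=h(\tau\eta)$. Since $\tau\le\mu$,
$$
|\bar p_\nu-p_\nu|\le C(\eta\sqrt{p_\nu}+\eta^2).\tag{D5}
$$

*Statistical error.* The $N$ scores of a probe are independent, lie in $[0,2]$, and have variance at most $2\bar p_\nu$. By Bernstein's inequality and a union bound over the $O(n)$ probes, with probability at least $1-\delta/2$,
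$$
|\hat F_\nu-\bar p_\nu|\le C(\eta\sqrt{\bar p_\nu}+\eta^2)\qquad\text{for all }\nu.
$$
Equation (D5) gives $\sqrt{\bar p_\nu}\le C(\sqrt{p_\nu}+\eta)$. Hence $|\hat F_\nu-p_\nu|\le C(\eta\sqrt{p_\nu}+\eta^2)$, and Eqs. (D3) and (D4) finish the proof. ∎

**Proof of Theorem 1.** Take $\tau=c\mu^2$ and $\tau_1=c$, with $c$ small enough that $K\tau\le1/2$. For the feed-forward and static readouts, take $\ell=\lceil\log_2(2/\gamma)\rceil$. In all three cases $\lambda\le C\tau\gamma$. Choose
$$
N=\big\lceil C'\gamma\,\tau^{-1}\epsilon^{-2}\log(n/\delta)\big\rceil
$$
with a large constant $C'$. Then $\eta^2\le\tau\epsilon^2/(C'\gamma)$, so $\eta\le\epsilon/\sqrt\gamma\le1$. The right-hand side of Eq. (D1) is at most
$$
C\Big(\frac\epsilon{\sqrt{C'}}+\frac{\epsilon^2}{C'\gamma}\Big)\le\frac\epsilon2.
$$
This proves Eq. (5) with $L=O(V(2\ell)/\tau)$. That factor is $O(\ell^D)$ with feed-forward, $O(\ell^{3D})$ for the static readout, and $O(1)$ for the echo. The claim about the measurements follows from Lemma A.1.

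It remains to bound the running time with feed-forward. Each coefficient $c_{\mathbf m}$ of degree at most $\ell$ involves $O(\ell)$ qubits and variables. It can be computed by division of power series in time $e^{O(\ell)}$.

By Lemma B.1 and Cauchy's estimates, truncating $F_\nu$ at degree $m$ causes an error $O(2^{-m})$. The operator $(\mathcal L_x^*)^m(W_\nu)$ is a combination of Pauli strings supported inside connected sets of $O(\ell+m)$ qubits containing $T$. There are $e^{O(\ell+m)}$ such strings. With $m=O(\log(2/\epsilon))$, each iteration therefore takes time $n\,\mathrm{poly}(\epsilon^{-1})$. The iteration is a $\frac12$-contraction, so $O(\log(2/\epsilon))$ steps approximate $\hat\Gamma$ to within $\epsilon/2$. The first round is handled in the same way. ∎

**Proof of Theorem 2.** For (i), the echo argument used only $V(2)\le C$. With feed-forward, choose a small constant $\tau=\tau_1$ such that $K\tau\le k^{-1/\kappa}$. Let $\ell$ be the least positive integer with $k^{-2\ell/\kappa}\le\gamma$. Then $\lambda\le C\tau\gamma$ and $V(2\ell)\le k^{2\ell}\le k^2\gamma^{-\kappa}$. The same choice of $N$ proves the claim.

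For (ii), take $\tau=\tau_1=c$ and $\ell=\lceil\log_2N\rceil$. Then $\lambda\le1/N\le\eta^2$, and Eq. (D1) gives the stated bound. ∎

## Appendix E: Lower bounds

Put $q=\gamma/2$ and $s=5\epsilon\le q$. Suppose that two generators have noise matrices differing by more than $2\epsilon$ in some entry. The protocol distinguishes them, so the relative entropy between its two distributions of records is $\Omega(1)$.

By the chain rule, this relative entropy is a sum of conditional contributions from single runs. Each contribution is at most
$$
\chi^2=\sum_o\frac{(p_s(o)-p_0(o))^2}{p_0(o)},
$$
where $p_s$ and $p_0$ are the outcome distributions of that run.

Revealing the protocol's randomness and refining its measurements can only increase the relative entropy. For product experiments we may therefore assume pure product inputs, and measurement operators that are multiples of product projectors. Contracting idle qubits with their inputs preserves this form.

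**A single-qubit family.** For $\omega\in[1/2,1]$, take
$$
H=\tfrac12\omega_sZ,\qquad\omega_s=\sqrt{\omega^2+4s^2},\qquad\Gamma=\operatorname{diag}(q+s,\ q-s,\ q).
$$
This satisfies Eq. (2), as does the same generator with $s$ replaced by $0$. The Bloch vector evolves by $e^{-4qt}(e^{tA_s}\oplus1)$, where
$$
A_s=\begin{pmatrix}2s&-\omega_s\\ \omega_s&-2s\end{pmatrix},\qquad A_s^2=-\omega^2I.
$$
Thus $e^{tA_s}=I\cos\omega t+\omega^{-1}A_s\sin\omega t$. In any fixed norm, the channels at time $t$ satisfy
$$
\|\Phi_s-\Phi_0\|\le Cs\,e^{-4qt}|\sin\omega t|.\tag{E1}
$$
With $U=e^{-i\omega tZ/2}$, the reference channel is
$$
\Phi_0(\rho)=e^{-4qt}U\rho U^\dagger+(1-e^{-4qt})I/2.\tag{E2}
$$

**Proof of Theorem 3(a).** Take $\omega=1$. Under hypothesis $0$, every qubit evolves independently by $\Phi_0$. Under hypothesis $j$, qubit $j$ evolves by $\Phi_s$ instead.

When comparing hypothesis $j$ with hypothesis $0$, the other qubits can be absorbed into the ancilla and the measurement. The outcome probabilities are then $\operatorname{tr}[T_oJ]$, where $J$ is the unnormalized Choi matrix on qubit $j$, $T_o\succeq0$ and $\sum_o\operatorname{tr}T_o=2$. Equation (E2) gives $J_0\succeq\frac12(1-e^{-4qt})I$. Together with Eq. (E1), this yields
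$$
\chi^2\le\frac{Cs^2\sin^2t}{e^{4qt}-1}\le\frac{Cs^2}q\qquad\text{for every }t>0.
$$
Let $E_j$ be the event that the output is $\epsilon$-accurate for hypothesis $j$. The events $E_0,\dots,E_n$ are disjoint, so some $j\ge1$ has $\Pr_0[E_j]\le\delta/n$. On the other hand, $\Pr_j[E_j]\ge1-\delta$. Data processing gives
$$
CSs^2/q\ge(1-\delta)\log(n/\delta)-\log2\ge\tfrac14\log(n/\delta).\qquad∎
$$

**Proof of Theorem 3(b).** Place the family on one qubit and leave the others idle. Choose $\omega$ uniformly in $[1/2,1]$, and rotate both generators by a common Haar-random rotation. The difference of the two noise matrices has Frobenius norm $\sqrt2s$. So some entry differs by at least $\sqrt2s/3>2\epsilon$.

The runs are chosen independently of these random parameters. It therefore suffices to show that $\mathbb E\chi^2\le Cs^2\log(2/\gamma)$ for each fixed run.

Let the input be $\psi$ and the measurement operators be $w_o\phi_o$, with $\sum_ow_o=2$. Put $X_o=|\langle\phi_o|U|\psi\rangle|^2$, where $U$ is now a rotation by $\vartheta=\omega t$ about a uniformly random axis. Equations (E1) and (E2) give
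$$
\chi^2\le Cs^2\sum_ow_o\frac{\sin^2\vartheta}{X_o+2qt}.\tag{E3}
$$
We claim that $\mathbb E[\sin^2\vartheta\;\mathbf 1\{X_o\le x\}]\le Cx$. The density of $\vartheta$ is at most $2/t$ on $[0,t]$, and $\sin^2\vartheta\le4\sin^2(\vartheta/2)$. A uniform axis with angle density $\pi^{-1}\sin^2(\vartheta/2)$ on $[0,2\pi]$ gives a Haar-random rotation. The expectation is therefore at most
$$
\frac{8\pi}t\Big\lceil\frac t{2\pi}\Big\rceil\Pr_{\rm Haar}[X_o\le x\text{ and the rotation angle is at most }t].
$$
Under Haar measure, $X_o$ is uniform on $[0,1]$. This proves the claim for $t\ge1$.

For $t<1$, condition on the image of the Bloch vector of $\psi$, which fixes $X_o$. The rotation is then uniform on a coset of the rotations about that vector. Two elements of the coset with angle at most $t$ differ by a rotation of angle at most $2t$. The angle condition thus has conditional probability at most $2t/\pi$, and the claim follows.

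Since $1/(x+2qt)$ is positive and decreasing, the claim implies
$$
\mathbb E\,\frac{\sin^2\vartheta}{X_o+2qt}\le C\int_0^1\frac{dx}{x+2qt}.
$$
For $t\ge q$ this is $O(\log(2/\gamma))$. For $t<q$, each fraction in Eq. (E3) is at most $t/(2q)<1$. ∎

**Proof of Theorem 3(c).** Let $(P,Q)\in\mathcal A$ have disjoint supports $A$ and $A'$. Take $H=\sigma/2$, where $\sigma$ is a single-qubit Pauli matrix that anticommutes with $P$. Give rate $q$ to every non-identity Pauli string supported in $A$ or in $A'$. Set $\Gamma_{PQ}=\Gamma_{QP}$ equal to $0$ under one hypothesis and to $s$ under the other. All other qubits are idle. Both generators are valid because $s\le q$.

The second generator is $\mathcal H+\mathcal D+s\mathcal V$, where $\mathcal H=-i[H,\cdot]$ and $\mathcal V=-[P,[Q,\cdot]]$. The part $\mathcal D$ depolarizes the two blocks independently, at rates $4^{|A|}q$ and $4^{|A'|}q$. It commutes with $\mathcal H$ and $\mathcal V$. Let $q'\ge8q$ be the sum of the two rates.

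The channel is $e^{t\mathcal D}e^{t\mathcal H}\mathcal Y(t)$, where $\mathcal Y(0)=\mathrm{id}$ and
$$
\mathcal Y'(t)=s\mathcal V(t)\mathcal Y(t),\qquad\mathcal V(t)=-[e^{it\sigma}P,[Q,\cdot]].
$$
Put $\mathcal G(t)=\int_0^t\mathcal V(u)\,du=-[P_t,[Q,\cdot]]$, where $P_t=\int_0^te^{iu\sigma}P\,du$ has norm at most $2$. Integration by parts gives
$$
\mathcal Y(t)-\mathrm{id}-s\mathcal G(t)=s\mathcal G(t)(\mathcal Y(t)-\mathrm{id})-s^2\int_0^t\mathcal G(u)\mathcal V(u)\mathcal Y(u)\,du.
$$
In the norm induced by the Hilbert–Schmidt norm, $\|\mathcal V\|\le4$ and $\|\mathcal G\|\le8$. The right-hand side therefore has norm at most $64s^2te^{4st}$.

The range of $\mathcal Y-\mathrm{id}$ consists of operators whose partial traces over $A$ and over $A'$ both vanish. This space is preserved by $e^{t\mathcal H}$, and $e^{t\mathcal D}$ acts on it as the scalar $e^{-q't}$.

Consider an input $\psi\otimes\psi'$ and a projector $\phi\otimes\phi'$. Let $p_s$ and $p_0$ be the expectations of this projector under the two hypotheses, and put $\alpha=|\langle\phi|e^{-itH}|\psi\rangle\langle\phi'|\psi'\rangle|$. In the term containing $\mathcal G$, each commutator contributes one of the two overlaps in $\alpha$. Hence
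$$
|p_s-p_0|\le8s\,e^{-q't}\alpha+64s^2t\,e^{-4qt}.
$$
Keeping only the event that neither block is depolarized gives $p_0\ge e^{-q't}\alpha^2$. Keeping only the event that both are gives $p_0\ge2^{-k}(1-e^{-4qt})^2$. Therefore
$$
\frac{(p_s-p_0)^2}{p_0}\le Cs^2+\frac{Cs^4t^2}{(e^{4qt}-1)^2}\le Cs^2+\frac{Cs^4}{q^2}\le Cs^2.
$$
The weights of the product projectors in a measurement sum to at most $2^k$. So every product experiment has $\chi^2\le Cs^2$, whatever its duration and however it was chosen. It follows that $S=\Omega(\epsilon^{-2})$. ∎
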